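# Minimax Rates for Bounds on the Distribution of Treatment Effects under Support Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support restrictions on potential outcomes narrow the sharp bounds on the distribution of treatment effects (Kim (2014)). I determine how accurately these bounds can be learned from $n$ treated and $n$ untreated observations of a continuously distributed outcome in $[0,1]$. For restrictions with increasing bi-Lipschitz boundaries, under a sufficiently large density bound and a nondegeneracy condition, the minimax risk at a threshold $\delta$ has the order of one explicit integral. Under monotone treatment response the order is $1/(1+\delta\sqrt n)$ for $0\le\delta\le1/2$. Under concave or convex response with a known baseline, it is $\log n/\sqrt n$ when the threshold line crosses the boundary inside the outcome range, so no estimator is uniformly root-$n$ consistent. For the lower endpoint under convex response I find the exact constant. For the error integrated over $\delta$, the rate $\log n/\sqrt n$ is attainable under every restriction with increasing boundaries, without a density bound, and is optimal in all three examples. For a general convex support set the rate can be arbitrarily slow.

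## 1 Introduction

In this paper, I ask how accurately one can estimate sharp bounds on the distribution of treatment effects (DTE),
$$F_\Delta(\delta)=\Pr(\Delta\le\delta),\qquad \Delta=Y_1-Y_0,$$
when the potential outcomes $(Y_0,Y_1)$ are known to lie in a given set $C$.

An experiment identifies only the two marginal distributions, and the resulting bounds of Makarov (1981) are often wide. Kim (2014) characterized the sharp bounds under a support restriction by optimal transportation duality. The leading examples are the monotone treatment response (MTR) assumption of Manski (1997) and concave or convex response. Kim proposed plug-in estimators and left their rate of convergence open.

Without a restriction, estimation is well understood. Fan and Park (2010) gave root-$n$ theory for the Makarov bounds, and Ober-Reynolds (2023) covered a wider class of transportation problems. Hirano and Porter (2012) showed that nonsmooth functionals of this kind admit no regular estimators, which does not affect the rate. Ji et al. (2023) allow restrictions on the joint distribution. Their confidence bounds are valid in general and root-$n$ accurate under further conditions. Under MTR, Nutz and Wang (2022) proved continuity of an extremal coupling in the marginals. Côté and Wang (2026) constructed optimal couplings for both DTE bounds, bounded the effect of adding or removing mass on one endpoint, and noted that the other endpoint is more sensitive. I know of no earlier minimax rate for DTE bounds under a support restriction.

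I show that the restriction changes the rate. Let $C$ be the region between two increasing bi-Lipschitz curves, and let $d(x)$ be the vertical distance from $(x,x+\delta)$ to the nearer curve. For bounded outcomes with bounded densities, and under the nondegeneracy conditions of Theorem 1, the minimax risk for the pair of bounds has order
$$\int\frac{dx}{1+\sqrt n\,d(x)},$$
where the integral runs along the part of the line $y_1=y_0+\delta$ inside $C$. A single transversal crossing of the boundary therefore costs a factor $\log n$. The lower bound also applies to the length of any valid confidence interval for $F_\Delta(\delta)$, at marginals where this parameter is point-identified.

Kim's formula suggests the reason. It adds one Fréchet bound for each of many triangles, and the sampling errors of these terms accumulate. I show that no procedure avoids this. A discrepancy of size $n^{-1/2}$ between the marginals cannot be reliably detected, but it can be passed along a chain of individuals, changing the treatment effect at every link. The matching upper bound comes from a stability property of the set of admissible joint distributions. Relating minimax risk to a modulus of continuity in this way follows Le Cam's method and Donoho and Liu (1991).

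Section 2 gives the setup and the stability property. Section 3 characterizes the rate, treats the economic examples, and considers all thresholds together. Section 4 gives a restriction with arbitrarily slow rates, and Section 5 concludes. Proofs are in Appendix A.

## 2 Basic Setup, DTE Bounds and a Stability Property

### 2.1 Basic Setup

**Assumption 1.** *$Y_0$ and $Y_1$ have absolutely continuous distributions $\mu_0,\mu_1$ on $[0,1]$, with distribution functions $F_0,F_1$. The data are two independent i.i.d. samples of size $n$, one from each.*

For a closed set $C\subset\mathbb R^2$ and $\mu=(\mu_0,\mu_1)$, let $\Pi_C(\mu)$ be the set of joint distributions concentrated on $C$ with these marginals. I call its elements *admissible*. Let $\mathcal P(C)$ be the set of pairs with $\Pi_C(\mu)\neq\emptyset$, and let $\mathcal P_M(C)$ be the subset with both densities at most $M$. Classes are assumed nonempty. For $\delta\in(-1,1)$ the sharp bounds are
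$$L_\mu(\delta)=\inf_{\pi\in\Pi_C(\mu)}\pi(\Delta\le\delta),\qquad U_\mu(\delta)=\sup_{\pi\in\Pi_C(\mu)}\pi(\Delta\le\delta).\tag{1}$$
Their minimax risk is
$$R_n(\delta)=\inf_{\hat L,\hat U}\ \sup_{\mu\in\mathcal P_M(C)}E_\mu\big[|\hat L-L_\mu(\delta)|+|\hat U-U_\mu(\delta)|\big].$$

I call $C$ *increasing* if its complement is a union of open quadrants of the forms $\{y_0<a,\ y_1>b\}$ and $\{y_0>a,\ y_1<b\}$. The main case is a *$\Lambda$-band*,
$$C=\{g(y_0)\le y_1\le h(y_0)\},$$
where $g,h:\mathbb R\to\mathbb R$ have all difference quotients in $[1/\Lambda,\Lambda]$. One boundary may be absent, in which case $g\equiv-\infty$ or $h\equiv\infty$.

**Example 1** (MTR). The restriction $Y_1\ge Y_0$ has $g(x)=x$ and $h\equiv\infty$.

**Example 2** (Concave/convex response). Consider doses $t_W<t_0<t_1$ and a nondecreasing response. Let the outcome at $t_W$ be a known constant, normalized to zero, and put $S=(t_1-t_W)/(t_0-t_W)>1$. Convexity means $Y_1\ge SY_0$, and concavity means $Y_0\le Y_1\le SY_0$. This is Kim's panel model at one value of the baseline outcome.

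### 2.2 DTE Bounds without Support Restrictions

**Lemma 1** (Makarov (1981), Frank et al. (1987)). *For continuous marginals and $C=\mathbb R^2$, the possible values of $F_\Delta(\delta)$ form an interval with endpoints*
$$\sup_t\,[F_1(t+\delta)-F_0(t)]\qquad\text{and}\qquad\inf_t\,[1-F_0(t)+F_1(t+\delta)].$$

These endpoints are Lipschitz in the distance $\|\mu-\mu'\|=\sup|F_0-F_0'|+\sup|F_1-F_1'|$. They can therefore be estimated at rate $n^{-1/2}$, uniformly in $\mu$ and $\delta$.

Under a restriction I work directly with (1). This matters because the Makarov upper bound need not be sharp under MTR, contrary to Corollary 1 of Kim (2014). Adapting Example 6 of Côté and Wang (2026), let $Y_0$ be uniform on $[0,0.1]\cup[0.5,0.6]$ and let $Y_1$ have the law of $Y_0+0.25$. MTR forces $F_\Delta(0.1)=0$, whereas the Makarov upper bound is $1/2$.

### 2.3 Stability of the Admissible Joint Distributions

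If one changes the marginals and keeps the copula, some mass may leave $C$. For increasing restrictions there is an explicit repair.

**Lemma 2.** *Let $C$ be increasing, $\mu,\mu'\in\mathcal P(C)$ and $\varepsilon\ge\|\mu-\mu'\|$. If $\pi\in\Pi_C(\mu)$ has copula $D$, then*
$$D'(u,v)=\min\{u,\ v,\ D(u,v)+\varepsilon\}$$
*is a copula. The distribution $\pi'$ with copula $D'$ and marginals $\mu'$ belongs to $\Pi_C(\mu')$, and $|\pi(B)-\pi'(B)|\le8\varepsilon$ for every rectangle $B$, bounded or not.*

**Proof.** See Appendix A. ∎

Perturbing a copula and truncating at the Fréchet bounds is a known device; see Saminger-Platz et al. (2024). What I need is that this truncation restores the support restriction.

The lemma suggests a minimum distance estimator. Let $\mu_n$ be the pair of empirical distributions, and fix a dense sequence in the class under study. Let $\hat\mu$ be the first term whose distance from $\mu_n$ is within $1/n$ of the infimum. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\Pr(\sup|\hat F_j-F_j|>t)\le2e^{-2nt^2}$ (Massart (1990)), gives
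$$\|\hat\mu-\mu\|\le\hat\varepsilon:=2\|\mu_n-\mu\|+1/n,\qquad E\hat\varepsilon\le7/\sqrt n.\tag{2}$$
The upper bounds in Theorems 1 and 3 are attained by $(L_{\hat\mu},U_{\hat\mu})$.

## 3 Main Results

### 3.1 Characterization

Fix a band and a threshold $\delta$. On the interval $J=\{x\in[0,1]:x+\delta\in[0,1]\}$ define
$$d_g(x)=x+\delta-g(x),\qquad d_h(x)=h(x)-x-\delta,\qquad d=\min\{d_g,d_h\}.$$
Let $A=\{x\in J:d_g(x)\ge0,\ d_h(x)>0\}$. Outside $A$, the value of $Y_0$ determines whether $\Delta\le\delta$. Put
$$\rho(\varepsilon)=\int_A\frac{\varepsilon}{\varepsilon+d(x)}\,dx.$$
For $\tau\in(0,1)$, let $\rho^\circ(\varepsilon)$ be the same integral over the set $A^\circ$ of points of $A$ at distance at least $\tau$ from both ends of $J$.

**Theorem 1.** *Let $C$ be a $\Lambda$-band with $\max\{d_g,d_h\}\ge\tau$ on $J$, and let $M\ge15\Lambda^3/\tau$. There are $c,K>0$, depending only on $(\Lambda,\tau,M)$, such that the following hold for all $n$.*

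*(i) The minimax risk satisfies*
$$c\,\rho^\circ(n^{-1/2})\le R_n(\delta)\le K\,[\,n^{-1/2}+\rho(n^{-1/2})\,].$$

*(ii) Suppose a confidence interval covers $F_\Delta(\delta)$ with probability at least $0.95$ under every admissible distribution with marginals in $\mathcal P_M(C)$. Then its expected length is at least $c\rho^\circ(n^{-1/2})$ at some $\mu$ in this class. If $\rho^\circ>0$, one can take $\mu$ with $L_\mu(\delta)=U_\mu(\delta)$. Conversely, some such interval has expected length at most $U_\mu(\delta)-L_\mu(\delta)+K[n^{-1/2}+\rho(n^{-1/2})]$ for every $\mu$ in the class.*

**Proof.** See Appendix A. ∎

The condition on $\max\{d_g,d_h\}$ keeps the threshold line away from points where the two boundaries meet. Suppose also that $A$ has positive length and that $d\ne0$ at both ends of $J$. For small $\tau$, we then have $\rho(\varepsilon)-\rho^\circ(\varepsilon)=O(\varepsilon)$ and $\varepsilon=O(\rho^\circ(\varepsilon))$. Hence, for all sufficiently large $M$,
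$$R_n(\delta)\asymp\int_A\frac{dx}{1+\sqrt n\,d(x)},\tag{3}$$
where $\asymp$ means equality up to positive factors bounded independently of $n$.

**Remark 1** (Robustness). Remark 3 of Kim (2014) considers restrictions that fail with small probability, without giving a rate. Under the assumptions of Theorem 1, let $\pi$ have marginals $\mu\in\mathcal P_M(C)$ and $\pi(C)\ge1-\varepsilon$, with $\varepsilon\le1/2$. Then $\pi(\cdot\,|\,C)$ is within $\varepsilon$ of $\pi$ in total variation and has marginals in $\mathcal P_{2M}(C)$. By Lemma A.2, $\pi(\Delta\le\delta)$ lies within $O(\varepsilon+\rho(\varepsilon))$ of $[L_\mu(\delta),U_\mu(\delta)]$.

### 3.2 Economic Examples

**Corollary 1.** *In each of the following cases let $M$ be sufficiently large and $n\ge2$.*

*(i) Under MTR, $R_n(\delta)\asymp1/(1+\delta\sqrt n)$, uniformly in $0\le\delta\le1/2$.*

*(ii) Under concave or convex response, $R_n(\delta)\asymp\log n/\sqrt n$ for each $0<\delta<1-1/S$.*

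*(iii) For a band with $h\equiv\infty$ and $d(x)\asymp|x-x^*|^r$ on $J$, where $x^*$ is interior to $J$ and $r>1$, $R_n(\delta)\asymp n^{-1/(2r)}$.*

**Proof.** In (i), $d\equiv\delta$, and Theorem 1 applies with $\tau=1/8$. In (ii), $d$ has a single simple zero, at the interior point $x^*=\delta/(S-1)$, and $\max\{d_g,d_h\}\ge\delta$. Parts (ii) and (iii) then follow by evaluating (3). ∎

Under MTR, a fixed small error thus requires of order $\delta^{-2}$ observations. The sample size needed for the Makarov bounds does not depend on $\delta$.

For the lower endpoint under convex response, the constant can also be found.

**Theorem 2.** *Under convex response, let $0<\delta<1-1/S$ and let $M$ be sufficiently large. Then, with $\pi=3.14\ldots$,*
$$\lim_{n\to\infty}\ \frac{\sqrt n}{\log n}\ \inf_{\hat L}\sup_{\mu\in\mathcal P_M(C)}E_\mu|\hat L-L_\mu(\delta)|=\frac1{\sqrt\pi\,\log S}.$$

**Proof.** See Appendix A. ∎

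The limit is attained by Kim's plug-in formula, restricted to about $\log n/\log S$ triangles of which no two neighbors can be merged. Under the least favorable marginals, the relevant chain has almost twice as many triangles as a chain of triangles of maximal size.

### 3.3 Bounds at All Thresholds

Applications usually report the whole band, or the quantile bounds obtained by inverting it. Consider
$$\bar R_n=\inf_{\hat L,\hat U}\ \sup_{\mu\in\mathcal P(C)}E_\mu\int_{-1}^1\big[|\hat L(\delta)-L_\mu(\delta)|+|\hat U(\delta)-U_\mu(\delta)|\big]\,d\delta.$$
For monotone estimates, this loss equals the absolute error of the quantile bounds averaged over quantile levels. No density bound is imposed.

**Theorem 3.** *(i) There is a universal constant $K$ such that $\bar R_n\le K\log n/\sqrt n$ for every increasing $C$ and every $n\ge2$.*

*(ii) Let $C$ be a band. Suppose that for some $x\in(0,1)$ we have $g(x)<h(x)$, with at least one of these values in $(0,1)$. Then $\bar R_n\ge c\log n/\sqrt n$ for some $c>0$ depending on $C$.*

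**Proof.** See Appendix A. ∎

Part (ii) covers MTR, concave response and convex response.

## 4 A Restriction with Arbitrarily Slow Rates

Kim's duality theorem allows any closed set, and the sets in Examples 1 and 2 are convex. One might expect convexity of $C$ to guarantee some rate. It does not.

**Theorem 4.** *For every positive sequence $r_n\to0$ there is a compact convex set $C\subset[0,1]^2$ with nonempty interior such that, for $M\ge5$ and all large $n$,*
$$R_n(\delta)\ge r_n\ \text{ for every }\delta\in[1/4,3/8),\qquad\text{and}\qquad\bar R_n\ge r_n.$$

**Proof.** See Appendix A. ∎

The set bounds both $Y_1-Y_0$ and $Y_1+Y_0$, and one of its four sides is slightly curved. The threshold lines in the theorem never meet the curved side. Thus, when parts of the boundary are decreasing, the rate is no longer governed by the geometry near the threshold line.

## 5 Conclusion

Support restrictions narrow the identified set for the DTE, but they can make it harder to estimate. For nondegenerate bands with bounded densities the cost is the integral (3), and no bias correction or resampling scheme can improve its order.

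These are worst-case results, driven by marginals for which the restriction nearly binds. Faster rates may hold at particular marginals, or for one endpoint alone. I have also not treated continuous covariates, including a continuously distributed baseline outcome in Example 2.

## References

Côté, B. and R. Wang (2026). "Probability of Worthwhile Effect of Monotone-Response Treatments," arXiv:2607.14414.

Donoho, D. L. and R. C. Liu (1991). "Geometrizing Rates of Convergence, II," *Annals of Statistics*, 19, 633–667.

Fan, Y. and S. S. Park (2010). "Sharp Bounds on the Distribution of Treatment Effects and Their Statistical Inference," *Econometric Theory*, 26, 931–951.

Frank, M. J., R. B. Nelsen and B. Schweizer (1987). "Best-Possible Bounds for the Distribution of a Sum: A Problem of Kolmogorov," *Probability Theory and Related Fields*, 74, 199–211.

Hirano, K. and J. R. Porter (2012). "Impossibility Results for Nondifferentiable Functionals," *Econometrica*, 80, 1769–1790.

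Ji, W., L. Lei and A. Spector (2023). "Model-Agnostic Covariate-Assisted Inference on Partially Identified Causal Effects," arXiv:2310.08115.

Kim, J. H. (2014). "Identifying the Distribution of Treatment Effects under Support Restrictions," arXiv:1410.5885.

Le Cam, L. and G. L. Yang (2000). *Asymptotics in Statistics*, 2nd ed. Springer.

Makarov, G. D. (1981). "Estimates for the Distribution Function of a Sum of Two Random Variables When the Marginal Distributions Are Fixed," *Theory of Probability and Its Applications*, 26, 803–806.

Manski, C. F. (1997). "Monotone Treatment Response," *Econometrica*, 65, 1311–1334.

Massart, P. (1990). "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18, 1269–1283.

Nutz, M. and R. Wang (2022). "The Directional Optimal Transport," *Annals of Applied Probability*, 32, 1400–1420.

Ober-Reynolds, D. (2023). "Estimating Functionals of the Joint Distribution of Potential Outcomes with Optimal Transport," arXiv:2311.09435.

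Saminger-Platz, S., A. Kolesárová, A. Šeliga, R. Mesiar and E. P. Klement (2024). "On Comprehensive Families of Copulas Involving the Three Basic Copulas and Transformations Thereof," *Dependence Modeling*, 12.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

## Appendix A

Call two pairs of marginals *close* if the laws of the data are within $1/4$ in total variation. By Pinsker's inequality, this holds if they share $\mu_0$ and the $\chi^2$-divergence between their second marginals is at most $1/(8n)$. I use Le Cam's two-point bound: if a parameter takes values at distance $\gamma$ at two close pairs, every estimator has risk at least $3\gamma/8$ at one of them. For an interval $I$, write $Q(I)=I\times(I+\delta)$.

### Proof of Lemma 2

Suppose $N(u,v)$ is submodular, nondecreasing in one argument and nonincreasing in the other. Then its positive part $N_+$ is submodular. Indeed, reversing one axis makes $N$ nondecreasing and supermodular, and a nondecreasing convex transformation preserves these properties.

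Taking $N=u-D-\varepsilon$ shows that $D_1=\min\{u,D+\varepsilon\}$ is supermodular. It is also nondecreasing and 1-Lipschitz in each argument. Taking $N=v-D_1$ then shows that $D'=\min\{v,D_1\}$ is supermodular. The boundary conditions are immediate, so $D'$ is a copula.

Let $\{y_0<a,\ y_1>b\}$ be disjoint from $C$. Put $(u,v)=(F_0(a),F_1(b))$ and define $(u',v')$ likewise from $\mu'$. The quadrant is $\pi$-null, so $u-D(u,v)=0$. The function $u-D(u,v)$ is 1-Lipschitz in each argument, so $u'-D(u',v')\le\varepsilon$. Also $u'\le v'$, since $\Pi_C(\mu')\ne\emptyset$. Hence $D'(u',v')=u'$, and the quadrant is $\pi'$-null. Quadrants of the other type are symmetric. Countably many quadrants cover the complement of $C$, so $\pi'(C)=1$.

Finally, $|D'-D|\le\varepsilon$ and $D$ is 1-Lipschitz in each argument. The joint distribution functions therefore differ by at most $2\varepsilon$, and rectangle probabilities by at most $8\varepsilon$. ∎

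### Proof of Theorem 1

**Lemma A.1.** *In the setting of Lemma 2, with $\varepsilon>0$, let $I_1,\dots,I_N$ be nonoverlapping intervals with $Q(I_k)\subset C$. There is $\pi''\in\Pi_C(\mu')$, equal to $\pi'$ outside these squares, such that for every $k$,*
$$|\pi''(Y_0\in I_k,\ \Delta\le\delta)-\pi(Y_0\in I_k,\ \Delta\le\delta)|\le25\varepsilon.$$

**Proof.** The event consists of a rectangle below $Q(I_k)$, which contributes at most $8\varepsilon$ to the difference, and the set $Q(I_k)\cap\{\Delta\le\delta\}$.

Apply Lemma 1 to the restrictions of $\pi$ and $\pi'$ to $Q(I_k)$, with their total masses in place of 1. Each endpoint is an extremum of a sum or difference of two rectangle masses, so corresponding endpoints differ by at most $16\varepsilon$. I can therefore replace $\pi'$ on the square by a measure with the same marginals whose mass on $\{\Delta\le\delta\}$ is within $17\varepsilon$ of that of $\pi$. The new measure stays in $Q(I_k)\subset C$. ∎

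For a band,
$$I=[x,x+r]\ \text{ and }\ \Lambda r\le d(x)\quad\Longrightarrow\quad Q(I)\subset C.\tag{A.1}$$
Indeed, for $y,z\in I$ we have $g(y)\le g(x)+d(x)\le z+\delta\le x+\delta+d(x)\le h(y)$.

**Lemma A.2.** *Let $C$ be a $\Lambda$-band with $\max\{d_g,d_h\}\ge\tau$ on $J$. If $\mu,\mu'\in\mathcal P_M(C)$ and $\|\mu-\mu'\|\le\varepsilon$ with $\varepsilon>0$, then*
$$|L_\mu(\delta)-L_{\mu'}(\delta)|+|U_\mu(\delta)-U_{\mu'}(\delta)|\le K(\Lambda,\tau,M)\,[\varepsilon+\rho(\varepsilon)].$$

**Proof.** I may assume $\varepsilon<\tau$. Cover $B=\{x\in J:d(x)\ge\varepsilon\}$ from left to right by the intervals
$$I_k=[x_k,\ x_k+d(x_k)/(2\Lambda)]\cap J.$$
Here $x_1=\min B$, and $x_{k+1}$ is the least point of $B$ not below $x_k+d(x_k)/(2\Lambda)$. Let $N\ge0$ be the number of intervals. By (A.1), $Q(I_k)\subset C$.

Since $d$ is $\Lambda$-Lipschitz, it lies between $d(x_k)/2$ and $3d(x_k)/2$ on $I_k$. Thus $I_k\subset A$, and each interval except the last contributes at least $\varepsilon/(5\Lambda)$ to $\rho(\varepsilon)$. Therefore
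$$N\varepsilon\le\varepsilon+5\Lambda\rho(\varepsilon).\tag{A.2}$$

Given $\pi\in\Pi_C(\mu)$, take $\pi''$ from Lemma A.1. The rest of $J$ consists of at most $N+1$ intervals $G$. At each point of $G$, one of $d_g,d_h$ is below $\varepsilon$ and the other is at least $\tau$. By continuity, the smaller one is the same throughout $G$.

- If it is $d_g$, then on $C$ the event $\{Y_0\in G,\ \Delta\le\delta\}$ implies $Y_0\in A\cap G$.
- If it is $d_h$, then on $C$ the event $\{Y_0\in G,\ \Delta>\delta\}$ implies $Y_0\in A\cap G$.

In both cases, the probabilities of $\{Y_0\in G,\ \Delta\le\delta\}$ under $\pi$ and $\pi''$ differ by at most $2\varepsilon+M|A\cap G|$, where $|\cdot|$ denotes length. These lengths sum to at most $2\rho(\varepsilon)$, because $0\le d<\varepsilon$ on $A\cap G$.

For $Y_0$ in the interval $[0,1]\setminus J$, the indicator of $\Delta\le\delta$ is constant, which adds at most $2\varepsilon$. Hence
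$$|\pi''(\Delta\le\delta)-\pi(\Delta\le\delta)|\le25N\varepsilon+2(N+2)\varepsilon+2M\rho(\varepsilon).$$
Apply (A.2), and then exchange $\mu$ and $\mu'$. ∎

The next lemma constructs the least favorable pair.

**Lemma A.3.** *Let $C$ be a $\Lambda$-band with finite $g$. Let $I\subset[0,1]$ be a closed interval of length $4\ell$, with consecutive quarters $I_1,\dots,I_4$, such that $g(I)\subset[0,1]$ and $g(\max I)\le h(\min I)$. Put $\varepsilon=n^{-1/2}$. There are close pairs $\mu^0,\mu^1\in\mathcal P_{\Lambda/\ell}(C)$ such that $\Pi_C(\mu^0)$ has a single element $\pi^0$ and the following holds. For every $\delta$ and every Borel set $E\subset\{x\in I_2:0\le d_g(x)\le\ell/\Lambda\}$, some $\pi^1\in\Pi_C(\mu^1)$ satisfies*
$$\pi^0(\Delta\le\delta)-\pi^1(\Delta\le\delta)\ge\frac1{8\Lambda^2}\int_E\frac{\varepsilon}{\varepsilon+d_g(x)}\,dx.$$
*If $d_g>0$ on $E$, the same holds for the event $\Delta<\delta$.*

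**Proof.** Write $Y_1=g(Z)$, and measure densities in units of $1/(4\ell)$. Under both pairs, $Y_0$ has density 1 on $I$. Under $\mu^0$, so does $Z$. Under $\mu^1$, the density of $Z$ on the four quarters is $1-\varepsilon/2,\ 1,\ 1,\ 1+\varepsilon/2$. The $\chi^2$-divergence is $\varepsilon^2/8$, so the pairs are close. The restriction reduces to $Z\ge Y_0$, which forces $Z=Y_0$ under $\mu^0$.

Put $\theta=\ell\varepsilon/2$ and define
$$s=\frac1{\Lambda^2}\,\frac{\theta}{\theta+d_g}\,\mathbf 1_E,\qquad\alpha_0=\frac\varepsilon2\mathbf 1_{I_1}+s,\qquad\alpha_1=s+\frac\varepsilon2\mathbf 1_{I_4}.$$
Under $\mu^1$, removing $\alpha_0$ from the density of $Y_0$ and $\alpha_1$ from that of $Z$ leaves the same nonnegative remainder. On the remainder set $Z=Y_0$. Couple $\alpha_0$ with $\alpha_1$ in increasing order. The cumulative mass of $\alpha_0$ is everywhere at least that of $\alpha_1$, so $Z\ge Y_0$. This defines $\pi^1$.

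I claim that all mass moved from $E$ has $\Delta>\delta$. For $x\in E$ let $T(x)=g^{-1}(x+\delta)$. Then $0\le T(x)-x\le\Lambda d_g(x)\le\ell$, so $T(x)\le\inf I_4$. For $t\in[x,T(x)]$, the number $v=g(t)-g(x)$ lies in $[0,d_g(x)]$, and
$$d_g(t)=(t-x)+d_g(x)-v\ge v/\Lambda+d_g(x)-v\ge d_g(x)/\Lambda.$$
It follows that
$$\int_x^{T(x)}\alpha_1=\int_x^{T(x)}s\le\theta\,\frac{d_g(x)/\Lambda}{\theta+d_g(x)/\Lambda}<\theta.$$
The increasing coupling sends $x$ to a point $z$ with $\int_x^z\alpha_1=\theta$. Hence $z>T(x)$, which proves the claim.

Under $\pi^1$ we have $\Delta\ge g(Y_0)-Y_0$, and the right side has the law of $\Delta$ under $\pi^0$. For $Y_0\in E$ the right side is at most $\delta$, and it is less than $\delta$ if $d_g>0$ on $E$. The probability of the event therefore falls by at least $(4\ell)^{-1}\int s$. Since $\theta\le\varepsilon$, this is at least the stated amount. ∎

**Part 1. Upper bounds.** For all $t,\varepsilon>0$ we have $\rho(t)\le(1+t/\varepsilon)\rho(\varepsilon)$. Lemma A.2 and (2) give the upper bound in (i). By Markov's inequality, $\hat\varepsilon\le140/\sqrt n$ with probability at least $0.95$. Widening $[L_{\hat\mu}(\delta),U_{\hat\mu}(\delta)]$ by a constant multiple of $n^{-1/2}+\rho(n^{-1/2})$ thus gives the interval in (ii).

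**Part 2. Lower bounds.** Put $\varepsilon=n^{-1/2}$ and $\ell=\tau/(5\Lambda)$, and assume $\rho^\circ(\varepsilon)>0$. Split $A^\circ$ into the three parts below. One of them carries at least a third of $\rho^\circ(\varepsilon)$.

*Case a) $d_g\le\ell/\Lambda$.* Here $d=d_g$ and $d_h\ge\tau$. Some interval $I_2$ of length $\ell$ meets this part in a set $E$ that carries at least a fraction $1/\lceil1/\ell\rceil$ of its integral. Let $I$ be the closed interval with second quarter $I_2$, and take $x\in E$. Both $x$ and $x+\delta$ lie in $[\tau,1-\tau]$, and
$$I\subset[x-2\ell,\,x+3\ell],\qquad|g-x-\delta|\le3\Lambda\ell\ \text{ on }I,\qquad h(\min I)\ge x+\delta+3\Lambda\ell.$$
So Lemma A.3 applies.

*Case b) $d_h\le\ell/\Lambda$.* The reflection $(y_0,y_1)\mapsto(1-y_0,1-y_1)$ exchanges the two boundaries and turns $\{\Delta>\delta\}$ into $\{\Delta<-\delta\}$. Since $d_h>0$ on $A$, the argument of Case a applies with the last sentence of Lemma A.3.

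*Case c) $d>\ell/\Lambda$.* Now $\rho^\circ(\varepsilon)\le3\Lambda\varepsilon/\ell$. Take $x$ in this part and $I=[x,x+\ell/\Lambda^2]$. By (A.1), $Q(I)\subset C\cap[0,1]^2$. Let $Y_0$ be uniform on the middle third of $I$. Let $Y_1-\delta$ be uniform on the first third with probability $p$, and on the last third otherwise. Every coupling has $F_\Delta(\delta)=p$. The values $p=1/2$ and $p=1/2+\varepsilon/8$ give close pairs.

In every case the densities are at most $3\Lambda^2/\ell\le M$. We obtain two admissible distributions with close marginals whose values of $F_\Delta(\delta)$ differ by some $\gamma\ge c\rho^\circ(\varepsilon)$. The first value is point-identified, so one of the two endpoints differs by at least $\gamma$. The two-point bound gives (i).

Under the first pair, a valid confidence interval contains both values with probability at least $1-0.05-(0.05+0.25)=0.65$. Its expected length is therefore at least $0.65\gamma$, which gives (ii). ∎

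### Proof of Theorem 2

Let $Z=Y_1/S$, with distribution function $H\le F_0$. Let $T(x)=(x+\delta)/S$, with fixed point $x^*=\delta/(S-1)<1/S$. The restriction is $Z\ge Y_0$, and $\Delta\le\delta$ means $Z\le T(Y_0)$. A *chain* is a finite, possibly empty, sequence $0\le a_1<b_1\le a_2<b_2\le\cdots$ with $b_k\le T(a_k)$. All its points lie below $x^*$.

The next formula is the lower bound in Corollary 2(ii) of Kim (2014). I include a proof, which follows Kim's level-set argument.

**Lemma A.4.** *For $\mu\in\mathcal P_M(C)$,*
$$L_\mu(\delta)=V(\delta):=\sup_{\text{chains}}\sum_k[H(b_k)-F_0(a_k)].$$

**Proof.** On $C$, the events $\{Y_0>a_k,\ Z\le b_k\}$ are disjoint and imply $\Delta<\delta$. Each has probability at least $H(b_k)-F_0(a_k)$. Hence $V(\delta)\le L_\mu(\delta)$.

For the converse, let $c(x,z)=\infty$ if $z<x$, and $c(x,z)=\mathbf 1\{z<T(x)\}$ otherwise. This cost is lower semicontinuous on $[0,1]^2$. By Kantorovich duality (Villani (2003), Theorem 1.3), the least admissible value of $\pi(\Delta<\delta)$ is the supremum of $E\varphi(Y_0)-E\psi(Z)$ over continuous $\varphi,\psi$ with $\varphi(x)-\psi(z)\le c(x,z)$.

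The cost is nondecreasing in $x$ and nonincreasing in $z$. I may thus replace $\varphi$ by $\max_{x'\le x}\varphi(x')$ and $\psi$ by $\min_{z'\ge z}\psi(z')$, which makes both nondecreasing. Put $a(t)=\inf\{\varphi>t\}$ and $b(t)=\inf\{\psi>t\}$, with $\inf\emptyset=1$. Then
$$E\varphi(Y_0)-E\psi(Z)=\int_0^1\sum_{k\in\mathbb Z}\big[H(b(t+k))-F_0(a(t+k))\big]\,dt.$$
The constraint at $z=x$ gives $b(t)\le a(t+1)$. The constraint at $z=\max\{x,T(x)\}$ gives $b(t)\le\max\{a(t),T(a(t))\}$. A positive term requires $b>a$, so for each $t$ the positive terms form a chain. Hence $\min\pi(\Delta<\delta)\le V(\delta)$. Applying this at a slightly larger threshold $\delta'$ gives $L_\mu(\delta)\le V(\delta')$.

It remains to show that $V$ is continuous. If $b_{k+1}\le T(a_k)$, merging two neighbors into $(a_k,b_{k+1})$ changes the sum by $F_0(a_{k+1})-H(b_k)\ge0$, as in Kim's Lemma B.1. It therefore suffices to use *reduced* chains, those with $b_{k+1}>T(a_k)$ for all $k$. They satisfy $a_{k+2}>T(a_k)$, so
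$$x^*-a_k\le r_k:=S^{-\lfloor(k-1)/2\rfloor},\qquad\sum_{k>N}[H(b_k)-F_0(a_k)]\le Mr_{N+1}.\tag{A.3}$$
Thus $V$ is the uniform limit of the suprema over chains with at most $N$ terms. Each of these is Lipschitz in $\delta$: to lower the threshold by $t$, lower every $b_k$ by $t/S$ and drop the terms with $b_k\le a_k$. So $V$ is continuous. ∎

**Part 1. The upper bound.** Let $N=2\lceil\log n/(2\log S)\rceil$. Let $\hat L$ be the supremum of $\sum_k[\hat H(b_k)-\hat F_0(a_k)]$ over reduced chains with at most $N$ terms, using the empirical distribution functions. Put
$$\xi=(\hat H-H)(x^*)-(\hat F_0-F_0)(x^*).$$
For each of the two empirical errors, take its largest deviation on $[x^*-r_k,x^*]$ from its value at $x^*$. Let $\omega_k$ be the sum of the two deviations. By (A.3),
$$|\hat L-L_\mu(\delta)|\le N|\xi|+\sum_k\omega_k+Mn^{-1/2}.$$

On an interval of probability $p$, such a deviation has mean at most $3\sqrt{p/n}$. To see this, condition on the number of observations in the interval and apply the DKW inequality. Here $p\le SMr_k$, so $\sum_kE\omega_k=O(n^{-1/2})$ uniformly in $\mu$.

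The variable $\sqrt n\,\xi$ is a normalized sum of bounded centered variables, with variance at most $1/2$. Applying the central limit theorem along subsequences of $\mu$ on which the variance converges gives
$$\limsup_n\ \sup_\mu\sqrt n\,E|\xi|\le E|\mathcal N(0,1/2)|=1/\sqrt\pi.$$
Since $N\sim\log n/\log S$, the upper bound follows.

**Part 2. The lower bound.** Fix $\lambda$ with $\lambda^2<1/S<\lambda$. Then fix $\eta>0$ with $2\eta<1-\lambda$ and $\lambda^2+\eta<(1-\eta)/S$. For $k\ge0$ put $\sigma_k=\lambda^kx^*/2$ and $x_k=x^*-\sigma_k$, and define
$$A_k=[x_k,\ x_k+\eta\sigma_k],\qquad B_k=[x_{k+1}-\eta\sigma_k,\ x_{k+1}].$$
Then $A_k$ lies to the left of $B_k$, and $x_{k+1}\le T(x_k)$. For $x\in A_k$ and $z\in B_{k+1}$,
$$x^*-z\le(\lambda^2+\eta)\sigma_k<(1-\eta)\sigma_k/S\le x^*-T(x).\tag{A.4}$$

Give $Y_0$ density 1 on every $A_k$, and give $Z$ density 1 on every $B_k$. This uses mass $m=\sum_k\eta\sigma_k<1$. Put $p=(1-m)/2$. For small $\theta>0$, spread the remaining mass uniformly on $G_-=[0,x^*/2]$ and $G_+=[x^*,1/S]$ as follows. The variable $Y_0$ has masses $p+\theta/2$ and $p-\theta/2$ on these intervals, and $Z$ has masses $p-\theta/2$ and $p+\theta/2$. The densities are bounded in terms of $S$ and $\delta$ alone.

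Let $N_\theta$ be the number of indices with $\eta\sigma_k\ge\theta$. Match mass $\theta$ along each of the links
$$G_-\to B_0,\qquad A_k\to B_{k+1}\ \ (k<N_\theta-1),\qquad A_{N_\theta-1}\to G_+.$$
Match the rest of each $A_k$ with the rest of $B_k$, and set $Z=Y_0$ on the rest of $G_\pm$. This coupling is admissible. The event $\Delta\le\delta$ requires $Y_0\le x^*$, and by (A.4) it fails on the links $A_k\to B_{k+1}$. Therefore
$$L\le p+\theta/2+m-(N_\theta-1)\theta.$$

For a lower bound on $L$, apply Lemma A.4. Cover $G_-$ by a fixed number of consecutive chain intervals, which together contribute $p+O(\theta)$. Continue with $(x_k,x_{k+1})$ for $k<N_\theta$, which contribute $\eta\sigma_k-\theta$ each. The omitted masses $\eta\sigma_k$ sum to $O(\theta)$. The two bounds give
$$L=p+m-\frac{\theta\log(1/\theta)}{\log(1/\lambda)}+O(\theta).$$
At $\theta=t/\sqrt n$, with $t>0$ fixed, this reads
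$$L=p+m-\frac{t\log n}{2\sqrt n\,\log(1/\lambda)}+O(n^{-1/2}).$$

The counts in $G_\pm$ are sufficient and multinomial, with Fisher information $1/p$ per pair of observations at $\theta=0$. The experiments indexed by $t$ thus converge to the Gaussian shift $\mathcal N(t,p)$. By the asymptotic minimax theorem (Le Cam and Yang (2000)), the limit inferior of the maximal risk for $t$ over any finite set is at least the Gaussian minimax risk over that set. By translation invariance, the supremum of the latter over finite subsets of $(0,\infty)$ is the same as over finite subsets of $\mathbb R$, namely $E|\mathcal N(0,p)|=\sqrt{(1-m)/\pi}$.

The limit inferior in Theorem 2 is therefore at least
$$\frac{\sqrt{(1-m)/\pi}}{2\log(1/\lambda)}.$$
Let $\eta\downarrow0$, so that $m\to0$, and then let $\lambda\uparrow S^{-1/2}$. ∎

### Proof of Theorem 3

**Part 1. The upper bound.** Let $\mu,\mu'\in\mathcal P(C)$ and $\|\mu-\mu'\|\le\varepsilon$ with $\varepsilon>0$. Fix an integer $m\ge1$. For a given $\delta$, call a half-open dyadic interval $I\subset[0,1)$ *mixed* if $Q(I)$ meets both $C$ and its complement. Starting from $[0,1)$, bisect mixed intervals until their length is $2^{-m}$. If $n_j(\delta)$ counts the mixed intervals of length $2^{-j}$, the resulting partition has at most $1+\sum_{j<m}n_j(\delta)$ members.

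Apply Lemma A.1 to the members with $Q(I)\subset C$. For any other member, the event $\{Y_0\in I,\ \Delta\le\delta\}$ consists of a rectangle, which contributes at most $8\varepsilon$, and a subset of $Q(I)$. That subset is null unless $I$ is mixed. Hence the two values of each endpoint differ by at most
$$25\varepsilon\Big(1+\sum_{j<m}n_j(\delta)\Big)+e_\mu(\delta)+e_{\mu'}(\delta),\tag{A.5}$$
where $e_\mu(\delta)=\sum\min\{\mu_0(I),\mu_1(I+\delta)\}$, summed over mixed intervals of length $2^{-m}$.

To integrate (A.5), let $O$ be the union of the excluded quadrants of the first type. Any point strictly above and to the left of a point of $\partial O$ lies in the open set $O$. So $\partial O$ is totally ordered in the coordinatewise order. The same holds for the second type, and these two ordered sets cover $\partial C$.

Divide $[0,1)\times[-1,2)$ into half-open dyadic cells of side $2^{-j}$. List the cells that meet one ordered set in increasing order. Each is the first in its column or the first in its row, so there are at most $4\cdot2^j$ of them. If $I$ is mixed, then $Q(I)$ meets $\partial C$, and hence meets such a cell $I\times I'$. For a given cell, this can happen only for $\delta$ in an interval of length $2\cdot2^{-j}$. Therefore
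$$\int_{-1}^1n_j(\delta)\,d\delta\le16.$$

When $Q(I)$ meets $I\times I'$, the interval $I+\delta$ lies in the union $I''$ of $I'$ and its two neighbors. Bound $\min\{\mu_0(I),\mu_1(I'')\}$ by its first argument if the cell is first in its column, and by its second argument otherwise. Along one ordered set these bounds sum to at most $1+3$. Therefore
$$\int_{-1}^1e_\mu(\delta)\,d\delta\le16\cdot2^{-m}.$$

The integral of (A.5) is thus at most $25\varepsilon(2+16m)+32\cdot2^{-m}$. Take $\mu'=\hat\mu$, $\varepsilon=\hat\varepsilon$ and $m=\lceil\log_2n\rceil$, and apply (2).

**Part 2. The lower bound.** After the reflection used in Case b above, I may assume $g(x)\in(0,1)$. A small interval around $x$ then satisfies the conditions of Lemma A.3, and the pairs in that lemma do not depend on $\delta$. For each $\delta$ take $E=\{x\in I_2:0<d_g(x)\le\ell/\Lambda\}$. By Fubini's theorem, the integrated distance between the bounds at the two pairs is at least
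$$\frac{\ell}{8\Lambda^2}\int_0^{\ell/\Lambda}\frac{dt}{1+t\sqrt n}=\frac{\ell}{8\Lambda^2\sqrt n}\,\log\Big(1+\frac{\ell\sqrt n}{\Lambda}\Big).$$
The two-point bound completes the proof. ∎

### Proof of Theorem 4

Choose a strictly decreasing sequence $t_n\to0$ with $t_1\le1/8$ and $t_n\ge22r_n$ for all large $n$. Let $\kappa$ equal $0$ on $(-\infty,0]$, $1/(4\sqrt n)$ on $(t_{n+1},t_n]$, and $1/4$ on $(t_1,\infty)$. Then $\Gamma(s)=\int_0^s\kappa$ is convex, $0<\Gamma(s)\le s/4$ for $s>0$, and
$$\Gamma(s)\le s/(4\sqrt n)\qquad\text{for }0\le s\le t_n.\tag{A.6}$$

I work in $[-2,2]^2$ and rescale at the end. The set
$$C=\{|y_0|+|y_1|\le2,\quad y_1\le2+y_0-\Gamma(-y_0-1)\}$$
is compact and convex, and contains a neighborhood of the origin.

Let $Y_0=\pm(1+V_0)$ and $Y_1=\pm(1-V_1)$, where $V_0,V_1\in[0,1/2]$ and each sign is fair and independent of the corresponding $V_j$. Let $B=\{Y_0<0<Y_1\}$. The restriction says exactly that $V_1\ge V_0$, and that $V_1\ge V_0+\Gamma(V_0)$ on $B$. Moreover, $\Delta\ge3/2$ on $B$ and $\Delta\le1$ off $B$. Thus $F_\Delta(\delta)=1-\Pr(B)$ for $\delta\in[1,3/2)$.

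Under the first pair of marginals, $V_0$ and $V_1$ are uniform. Taking $V_1=V_0$ with equal signs is admissible. Every admissible coupling has $V_1=V_0$, and hence $\Pr(B)=0$ because $\Gamma(V_0)>0$. So $L(\delta)=1$.

Under the second pair, $V_0$ is uniform, and $V_1$ has density $2(1-\varepsilon/4)$ on $[0,1/4]$ and $2(1+\varepsilon/4)$ on $(1/4,1/2]$, with $\varepsilon=n^{-1/2}$. The $\chi^2$-divergence is $\varepsilon^2/16$, so the pairs are close. The increasing coupling has $V_1\ge V_0$. On $\{V_0\le t_n\}$, (A.6) gives
$$V_1=\frac{V_0}{1-\varepsilon/4}\ge V_0+\Gamma(V_0).$$
Draw the sign of $Y_0$ independently. Give $Y_1$ the opposite sign if $V_0\le t_n$, and the same sign otherwise. This coupling is admissible and has $\Pr(B)=t_n$. So $L(\delta)\le1-t_n$.

Finally, map both outcomes by $y\mapsto(y+2)/4$. The densities are then at most 5, and the thresholds become $[1/4,3/8)$. The two-point bound gives $R_n(\delta)\ge3t_n/8$ on this interval and $\bar R_n\ge3t_n/64$. Both are at least $r_n$ for large $n$. ∎
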